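\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
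\newcommand{\bw}{\mathbf{w}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tp}{^{\rm T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\maxroot}{maxroot}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Spectral Norm Bound for\\ Generalized Column and Row Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Generalized Column and Row Subset Selection (GCRSS) problem, in which a target matrix $\bA$ is approximated using $k$ columns of a matrix $\bB$ and $r$ rows of a matrix $\bC$. Cai, Xu and Xu proved that these can be chosen one at a time so that the squared spectral norm of the residual is at most the largest root of an expected characteristic polynomial. We give a short, self-contained proof of the full statement. The expected polynomial is a coefficient of a $2\times2$ block determinant, so it is real-rooted by the Gauss--Lucas theorem. Rescaling the columns of $\bB$ and the rows of $\bC$ then reduces the selection to keeping one number positive. No theorem on interlacing or on stable polynomials is invoked. We also derive their two explicit bounds by one-variable arguments. For generalized column subset selection, this weakens the hypothesis and improves an error term from order $\delta^{1/4}$ to order $\delta^{1/2}$.
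\end{abstract}

{\small\textbf{Mathematics Subject Classification:} 15A60, 90C27}

\section{Introduction}

A large data matrix is often summarized by a few columns and rows taken from prescribed dictionaries. Unlike a truncated singular value decomposition, such a summary is made of vectors that already have a meaning for the user. Cai, Xu and Xu \cite{CXX} showed that its spectral norm error can be controlled by the largest root of a single polynomial. In this paper we give an elementary proof of their theorem.

\subsection{Generalized Column and Row Subset Selection}

Let $[n]:=\{1,\ldots,n\}$. We write $\bM_{:,S}$, $\bM_{R,:}$ and $\bM_{R,S}$ for the submatrices of $\bM$ with column set $S$, with row set $R$, and with both. A dagger denotes the Moore--Penrose pseudoinverse. Throughout, $\bA\in\RR^{n\times d}$ is the target matrix, and $\bB\in\RR^{n\times d_B}$ and $\bC\in\RR^{n_C\times d}$ are the source matrices. Subsets $S\subset[d_B]$ and $R\subset[n_C]$ determine the orthogonal projections
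\[
\bQ_S:=\bI_n-\bB_{:,S}(\bB_{:,S})^\dagger,\qquad \bP_R:=\bI_d-(\bC_{R,:})^\dagger\bC_{R,:},
\]
where $\bQ_\emptyset=\bI_n$ and $\bP_\emptyset=\bI_d$.

\begin{problem}[GCRSS, \cite{CXX}]\label{pr}
For integers $0\le k\le\rank(\bB)$ and $0\le r\le\rank(\bC)$, minimize $\|\bQ_S\bA\bP_R\|_2$ subject to $|S|=k$ and $|R|=r$.
\end{problem}

The case $r=0$ is \emph{generalized column subset selection} (GCSS). When $\bB$ and $\bC$ are identity matrices, the objective is the norm of the submatrix left after deleting the rows in $S$ and the columns in $R$. This case is \emph{submatrix selection}.

\subsection{Contributions}

We first define the polynomials involved. The determinant of an empty matrix is $1$.

\begin{definition}\label{def}
For $S\subset[d_B]$ and $R\subset[n_C]$, put
\[
q_{S,R}(x):=\det[(\bB_{:,S})\tp\bB_{:,S}]\cdot\det[\bC_{R,:}(\bC_{R,:})\tp]\cdot\det[x\bI_d-\bP_R\bA\tp\bQ_S\bA\bP_R].
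\]
The expected polynomial is
\[
P_{k,r}(x;\bA,\bB,\bC):=\sum_{|S|=k}\ \sum_{|R|=r}q_{S,R}(x).
\]
\end{definition}

The polynomial $q_{S,R}$ is nonzero exactly when $\rank(\bB_{:,S})=|S|$ and $\rank(\bC_{R,:})=|R|$. It then has degree $d$, a positive leading coefficient, and largest root $\|\bQ_S\bA\bP_R\|_2^2$. Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1.1]{CXX}}]\label{main}
Let $0\le k\le\rank(\bB)$ and $0\le r\le\rank(\bC)$. One can select, one index at a time, a $k$-subset $\widehat S\subset[d_B]$ and an $r$-subset $\widehat R\subset[n_C]$ with $\rank(\bB_{:,\widehat S})=k$, $\rank(\bC_{\widehat R,:})=r$ and
\[
\|\bQ_{\widehat S}\bA\bP_{\widehat R}\|_2^2\le\maxroot P_{k,r}(x;\bA,\bB,\bC).
\]
\end{theorem}

The proof has three steps and is complete at the end of Section \ref{sec:main}.
\begin{enumerate}
\item A projection is a limit of inverses. This identifies all the $q_{S,R}$ as coefficients of one determinant (Proposition \ref{gen}).
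\item That determinant has no zero in a product of closed half-planes. Hence $P_{k,r}$ is real-rooted for all $\bA,\bB,\bC$ (Proposition \ref{real}).
\item Rescaling a source vector changes the weights in $P_{k,r}$ but no projection, and selecting the vector amounts to letting its length tend to infinity. Step 2 therefore already covers every polynomial met during the selection (Lemma \ref{sign}).
\end{enumerate}
The resulting greedy rule is the one in \cite{CXX}; see Remark \ref{rem:alg}. We do not revisit the running time analysis given there. The last two sections treat the two applications of Theorem \ref{main}, which we state next.

\subsubsection{Generalized Column Subset Selection}

Let $e_k$ denote the $k$-th elementary symmetric polynomial.

\begin{theorem}\label{gcss}
Let $m=\rank(\bB)$ and write $\bB\bB\tp=\bU\diag(b_1,\ldots,b_m)\bU\tp$, where $\bU\tp\bU=\bI_m$ and $b_1\ge\cdots\ge b_m>0$. Suppose that $\bM:=\bU\tp\bA\bA\tp\bU$ is nonzero, and let $\alpha$ be the largest diagonal entry of $\bM/\|\bM\|_2$. Let $k\in[m-1]$ satisfy
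\[
\delta:=\frac{e_k(b_1,\ldots,b_{m-1})}{e_k(b_1,\ldots,b_m)}\le1-\alpha.
\]
Then one can select, one index at a time, a $k$-subset $\widehat S$ with $\rank(\bB_{:,\widehat S})=k$ and
\[
\|\bQ_{\widehat S}\bA\|_2^2\le\|\bA-\bB\bB^\dagger\bA\|_2^2+\varepsilon\,\|\bB\bB^\dagger\bA\|_2^2,
\qquad
\varepsilon:=\Big(\sqrt{\alpha(1-\delta)}+\sqrt{(1-\alpha)\delta}\Big)^2.
\]
\end{theorem}

\begin{remark}
Put $\varphi(t)=(\sqrt{\alpha t}+\sqrt{(1-\alpha)(1-t)})^2$, so that $\varepsilon=\varphi(1-\delta)$. In \cite[Theorem 1.3]{CXX} the hypothesis is $\delta\le(1-\sqrt\alpha)^2$ and the constant is $\varphi((1-\sqrt\delta)^2)$. That hypothesis gives $\alpha\le(1-\sqrt\delta)^2\le1-\delta$, and $\varphi$ decreases on $[\alpha,1]$. So Theorem \ref{gcss} contains that result. It gives $\varepsilon\le\alpha+2\delta^{1/2}$, in place of the estimate $\alpha+4\delta^{1/4}$ in \cite{CXX}.
\end{remark}

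\subsubsection{Submatrix Selection}

We also give a self-contained proof of the following bound.

\begin{theorem}[{\cite[Theorem 1.4]{CXX}}]\label{sub}
Let $\bA\in\RR^{d\times d}$ with $\|\bA\|_2\le1$, and put $\beta=\|\bA\|_{\rm F}^2/d$. If $k$ is a positive integer and $\kappa:=k/d<1/(1+\beta)$, then some $k$-subsets $\widehat S,\widehat R\subset[d]$ satisfy
\[
\|\bA_{\widehat S,\widehat R}\|_2\le(1-\beta)\kappa+2\sqrt{\kappa(1-\kappa)\beta}.
\]
\end{theorem}

\subsection{Related Work}

\subsubsection{The Selection Theorem}

{\bf Earlier proofs:}
The comparison of one outcome with the largest root of an expected polynomial is due to Marcus, Spielman and Srivastava \cite{MSS1,MSS2}. Ravichandran \cite{Rav1} applied it to principal submatrices, and Cai, Xu and Xu \cite{CXXcss} to the case $\bB=\bA$, $r=0$.

The only earlier proof of Theorem \ref{main} that we know is the one in \cite{CXX}. It obtains $q_{S,R}$ from a $4\times4$ block determinant by several pages of minor expansions (Lemma A.1 and Proposition 3.2 there). It then derives three formulas and a recursion for $P_{k,r}$ (Propositions 3.3 and 3.6). Finally, it establishes a common interlacing at each step, using a rank-one update, the preservation of real stability by $1+\partial_t$ and other operations, and Fell's criterion \cite{Fell}. A later paper \cite{CXXcur} treats CUR residuals with a similar $4\times4$ block determinant and an extended notion of interlacing family.

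General frameworks for interlacing families \cite{AO,Bra} offer other ways to organize the last stage. They too rest on the common interlacing criterion and on closure properties of stable or hyperbolic polynomials, and they leave the determinantal identity to be proved. In the present proof the identity takes one Schur complement and one limit. The recursion, the rank-one update, the second stability argument and the interlacing criterion are not needed.

{\bf Ideas that we borrow:}
The imaginary part argument in Proposition \ref{real} is the usual proof that determinantal pencils are stable \cite{BB}, and Gauss--Lucas is the usual reason that derivatives preserve stability \cite{Wag}. Reweighting the elements of a random set, with conditioning as a limiting case, is standard for strongly Rayleigh measures \cite{BBL,AO}. Following roots along a segment of real-rooted polynomials is the idea behind the criteria of Fell \cite{Fell} and Dedieu \cite{Ded}; we need only the intermediate value theorem for the largest root. Deshpande and Rademacher \cite{DR} derandomized volume sampling by conditional expectations for the Frobenius norm.

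\subsubsection{The Explicit Bounds}

In \cite{CXX}, the GCSS bound is deduced from Ravichandran's multivariate barrier estimate for convolutions of multi-affine polynomials \cite{Rav2}. The submatrix bound is deduced from an estimate for the Laguerre derivative, proved in \cite{MSSff} by pinching roots. We replace both inputs by the one-variable barrier lemma for the ordinary derivative \cite{MSSff,Rav1}, which descends from \cite{BSS}. For $\bB=\bI_n$, Ravichandran's bound \cite[Theorem 1.7]{Rav1} has the form of Theorem \ref{gcss} with the mean diagonal entry in place of $\alpha$, and so is at least as good in that case.

\section{Preliminaries}

\subsection{Notations}

We write $y^S=\prod_{i\in S}y_i$, and $[s^j]f$ for the coefficient of $s^j$ in $f$. A nonzero real polynomial is \emph{real-rooted} if all its roots are real. Its largest root is denoted by $\maxroot$.

\subsection{Linear Algebra}

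We use Schur's determinant formula and the identity $\det[\bI+\bX\bY]=\det[\bI+\bY\bX]$. We also use that $\det[\bM+y\bN]$ is affine in $y$ when $\rank(\bN)\le1$. For every $\bX\in\RR^{n\times j}$, as $\tau\to+\infty$,
\begin{equation}\label{limits}
\tau^{-j}\det[\bI_n+\tau\bX\bX\tp]\to\det[\bX\tp\bX],
\qquad
(\bI_n+\tau\bX\bX\tp)^{-1}\to\bI_n-\bX\bX^\dagger.
\end{equation}
Indeed, the first expression equals $\det[\tau^{-1}\bI_j+\bX\tp\bX]$, and the second limit is seen by diagonalizing $\bX\bX\tp$.

\subsection{Roots of Univariate Polynomials}

We need two classical facts.

\begin{lemma}\label{GL}
Let $\Pi\subset\CC$ be a closed half-plane containing $0$. If $f\in\CC[s]$ has no zero in $\Pi$, then $[s^j]f\ne0$ for $0\le j\le\deg f$.
\end{lemma}

\begin{proof}
By the Gauss--Lucas theorem, the zeros of $f^{(j)}$ lie in the convex hull of those of $f$. They therefore lie in the convex set $\CC\setminus\Pi$, and $f^{(j)}(0)\ne0$.
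\end{proof}

\begin{lemma}\label{cont}
Among the real polynomials of degree exactly $d$, the real-rooted ones form a closed set, on which $\maxroot$ is continuous.
\end{lemma}

\begin{proof}
In fixed degree, the multiset of complex roots depends continuously on the coefficients.
\end{proof}

\section{Properties of the Expected Polynomial}

In this section we find a generating function for the $q_{S,R}$ and deduce that $P_{k,r}$ is real-rooted.

\begin{prop}\label{gen}
For $\bY=\diag(y_1,\ldots,y_{d_B})$ and $\bZ=\diag(z_1,\ldots,z_{n_C})$,
\begin{equation}\label{eq:gen}
\det\begin{bmatrix}\bI_n+\bB\bY\bB\tp&\bA\\ \bA\tp&x(\bI_d+\bC\tp\bZ\bC)\end{bmatrix}
=\sum_{S\subset[d_B]}\ \sum_{R\subset[n_C]}y^Sz^R\,q_{S,R}(x).
\end{equation}
\end{prop}

\begin{proof}
Each $y_i$ and each $z_j$ multiplies a matrix of rank at most one, so the determinant is affine in each of them. Its coefficient of $y^Sz^R$ is therefore found by setting the variables indexed by $S$ and $R$ equal to $\tau$ and the others to $0$, dividing by $\tau^{|S|+|R|}$, and letting $\tau\to+\infty$.

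Put $\bK=\bI_n+\tau\bB_{:,S}(\bB_{:,S})\tp$ and $\bL=\bI_d+\tau(\bC_{R,:})\tp\bC_{R,:}$. By Schur's formula, the quotient is
\[
\frac{\det\bK}{\tau^{|S|}}\cdot\frac{\det\bL}{\tau^{|R|}}\cdot\det[x\bI_d-\bL^{-1}\bA\tp\bK^{-1}\bA].
\]
By \eqref{limits}, the first two factors tend to the Gram determinants in Definition \ref{def}. The third tends to $\det[x\bI_d-\bP_R\bA\tp\bQ_S\bA]$, which equals $\det[x\bI_d-\bP_R\bA\tp\bQ_S\bA\bP_R]$ because $\bP_R^2=\bP_R$.
\end{proof}

Taking $\bY=s\bI$ and $\bZ=t\bI$, and writing $m=\rank(\bB)$ and $\ell=\rank(\bC)$, we obtain
\begin{equation}\label{eq:G}
G_{\bA}(s,t):=\det\begin{bmatrix}\bI_n+s\bB\bB\tp&\bA\\ \bA\tp&x(\bI_d+t\bC\tp\bC)\end{bmatrix}
=\sum_{k=0}^{m}\sum_{r=0}^{\ell}s^kt^r\,P_{k,r}(x;\bA,\bB,\bC).
\end{equation}
All independent sets of $m$ columns of $\bB$ give the same projection $\bQ:=\bI_n-\bB\bB^\dagger$. Likewise, all independent sets of $\ell$ rows of $\bC$ give $\bP:=\bI_d-\bC^\dagger\bC$. By Definition \ref{def}, the top coefficients in \eqref{eq:G} are thus
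\begin{equation}\label{eq:top}
[s^m]\,G_{\bA}(s,t)=\mu\,G_{\bQ\bA}(0,t),\qquad [t^\ell]\,G_{\bA}(s,t)=\nu\,G_{\bA\bP}(s,0),
\end{equation}
where $\mu,\nu>0$ are the sums of the corresponding Gram determinants.

\begin{prop}\label{real}
For all $\bA,\bB,\bC$ and all $0\le k\le\rank(\bB)$, $0\le r\le\rank(\bC)$, every complex root of $P_{k,r}(x;\bA,\bB,\bC)$ lies in $[0,\infty)$.
\end{prop}

\begin{proof}
Fix $x\in\CC\setminus[0,\infty)$. Write $x=\zeta^2$ with $\im\zeta>0$, and let $\Pi=\{s\in\CC:\im(\zeta s)\ge0\}$. The matrix
\[
\bN=\begin{bmatrix}\zeta(\bI_n+s\bB\bB\tp)&\bA\\ \bA\tp&\zeta(\bI_d+t\bC\tp\bC)\end{bmatrix}
\]
has determinant $\zeta^{n-d}G_{\bA}(s,t)$. For $s,t\in\Pi$ and nonzero $\bw=(\bu,\bv)\in\CC^n\times\CC^d$,
\[
\im(\bw^*\bN\bw)=\im(\zeta)\|\bw\|^2+\im(\zeta s)\|\bB\tp\bu\|^2+\im(\zeta t)\|\bC\bv\|^2>0.
\]
So $G_{\bA}$ has no zero in $\Pi\times\Pi$, whatever the real matrix $\bA$. We now apply Lemma \ref{GL} in each variable.

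For $t\in\Pi$, the polynomial $G_{\bA}(\cdot,t)$ has degree $m$, by \eqref{eq:top} and $G_{\bQ\bA}(0,t)\ne0$. Hence $g_{\bA}(t):=[s^k]\,G_{\bA}(s,t)$ has no zero in $\Pi$, again for every $\bA$. Next, $g_{\bA}$ has degree $\ell$, since \eqref{eq:top} gives $[t^\ell]\,g_{\bA}=\nu\,g_{\bA\bP}(0)\ne0$. Hence $P_{k,r}(x;\bA,\bB,\bC)=[t^r]\,g_{\bA}\ne0$.
\end{proof}

\section{Proof of Theorem \ref{main} by Rescaling the Source Matrices}\label{sec:main}

We regard a pair $(S,R)$ as a subset of the disjoint union $E=[d_B]\sqcup[n_C]$. Let $\mathcal W$ be the family of pairs with $|S|=k$ and $|R|=r$. For $T\subset E$, define
\[
f_T:=\sum_{W\in\mathcal W,\ W\supset T}q_W.
\]
Each $f_T$ is either zero or of degree $d$ with a positive leading coefficient. We have $f_\emptyset=P_{k,r}\ne0$, and $f_W=q_W$ for $W\in\mathcal W$.

\begin{lemma}\label{sign}
Every nonzero $f_T$ is real-rooted. Moreover, if $\lambda>\maxroot f_T$ and $i\in E\setminus T$ satisfies $f_{T\cup\{i\}}(\lambda)>0$, then $\lambda>\maxroot f_{T\cup\{i\}}$.
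\end{lemma}

\begin{proof}
Take positive weights $(w_j)_{j\in E}$, and multiply the column of $\bB$ or row of $\bC$ indexed by $j$ by $\sqrt{w_j}$. This changes no rank and no projection, and it multiplies $q_W$ by $w^W$. By Proposition \ref{real} for the rescaled matrices,
\[
F_w:=\sum_{W\in\mathcal W}w^Wq_W\quad\text{is real-rooted.}
\]
Let $w_j=\tau$ on $T$ and $w_j=1$ elsewhere. Then $\tau^{-|T|}F_w\to f_T$ as $\tau\to+\infty$, and Lemma \ref{cont} gives the first claim.

Now change the single weight $w_i$ to $1/(1-\theta)$, where $0\le\theta<1$. Then
\[
(1-\theta)\,\tau^{-|T|}F_w\ \longrightarrow\ h_\theta:=(1-\theta)f_T+\theta f_{T\cup\{i\}}.
\]
So $h_\theta$ is real-rooted of degree $d$ for $0\le\theta<1$, and also for $\theta=1$ by the first claim. Its largest root is continuous in $\theta$ and is less than $\lambda$ at $\theta=0$. It never equals $\lambda$, because $h_\theta(\lambda)>0$. It is therefore less than $\lambda$ at $\theta=1$.
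\end{proof}

The theorem now follows by averaging.

\begin{proof}[Proof of Theorem \ref{main}]
Start from $T=\emptyset$, and suppose that we have reached $T=(S,R)\notin\mathcal W$ with $f_T\ne0$. If $|S|<k$, let $J=[d_B]\setminus S$ and $c=k-|S|$. Otherwise let $J=[n_C]\setminus R$ and $c=r-|R|$. Every $W\in\mathcal W$ containing $T$ has exactly $c>0$ elements in $J$, so
\begin{equation}\label{eq:avg}
\sum_{i\in J}f_{T\cup\{i\}}=c\,f_T.
\end{equation}
Among the $i\in J$ with $f_{T\cup\{i\}}\ne0$, choose $i_*$ to minimize $\maxroot f_{T\cup\{i\}}$. For any $\lambda>\maxroot f_T$, some term on the left of \eqref{eq:avg} is positive at $\lambda$, so this minimum is less than $\lambda$ by Lemma \ref{sign}. Hence
\[
\maxroot f_{T\cup\{i_*\}}\le\maxroot f_T.
\]
Add $i_*$ to $T$ and repeat. After $k+r$ steps we reach $(\widehat S,\widehat R)\in\mathcal W$ with $q_{\widehat S,\widehat R}\ne0$. This gives both rank conditions, and
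\[
\|\bQ_{\widehat S}\bA\bP_{\widehat R}\|_2^2=\maxroot q_{\widehat S,\widehat R}\le\maxroot f_\emptyset=\maxroot P_{k,r}(x;\bA,\bB,\bC).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:alg}
The following observations are not needed for the proof.
\begin{enumerate}
\item[\rm(i)] For $T=(S,R)$ with $f_T\ne0$, the base-times-height formula for Gram determinants shows that $f_T$ is a positive multiple of $P_{k-|S|,r-|R|}(x;\bQ_S\bA\bP_R,\bQ_S\bB,\bC\bP_R)$. The rule above is thus Algorithm 1 of \cite{CXX} with exact roots.
\item[\rm(ii)] In \eqref{eq:gen}, set the variables in $T$ to $\tau$, the other $y_i$ to $s$ and the other $z_j$ to $t$. Then $f_T$ is the coefficient of $\tau^{|T|}s^{k-|S|}t^{r-|R|}$, so interpolation computes it in polynomially many arithmetic operations.
\item[\rm(iii)] Once a number $\lambda>\maxroot P_{k,r}$ is known, no further root has to be computed. One may add any $i\in J$ with $f_{T\cup\{i\}}(\lambda)>0$ at each step, and the final squared error is less than $\lambda$.
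\end{enumerate}
\end{remark}

\section{A Sharper Bound for GCSS: Proof of Theorem \ref{gcss}}

\subsection{The Barrier Lemma}

Let $p$ be a nonconstant real-rooted polynomial. For $a>0$, call $(u,a)$ a \emph{barrier} for $p$ if $u>\maxroot p$ and $p'(u)/p(u)\le1/a$. The next lemma and its proof are known \cite[Proposition 3.1]{Rav1}; we include them for completeness.

\begin{lemma}\label{barrier}
If $\deg p\ge2$ and $(u,a)$ is a barrier for $p$, then $(u-a,a)$ is a barrier for $p'$.
\end{lemma}

\begin{proof}
Let $\rho_1\ge\rho_2\ge\cdots$ be the roots of $p$, and put $v=u-a$. From $1/(u-\rho_1)<p'(u)/p(u)\le1/a$ we get $v>\rho_1\ge\maxroot p'$. The function $\psi=p/p'=(\sum_i(x-\rho_i)^{-1})^{-1}$ is concave on $(\rho_1,\infty)$, since the harmonic mean is concave. So $a\le\psi(u)\le\psi(v)+a\psi'(v)$, and therefore $p''(v)/p'(v)=(1-\psi'(v))/\psi(v)\le1/a$.
\end{proof}

\subsection{Proof of Theorem \ref{gcss}}

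The idea is to hold $x$ fixed and apply Lemma \ref{barrier} in the variable $s$ of \eqref{eq:G}.

\begin{proof}[Proof of Theorem \ref{gcss}]
Put $\bA'=\bB\bB^\dagger\bA=\bU\bU\tp\bA$. The two terms of $\bQ_S\bA=(\bA-\bA')+\bQ_S\bA'$ have orthogonal ranges, so $\|\bQ_S\bA\|_2^2\le\|\bA-\bA'\|_2^2+\|\bQ_S\bA'\|_2^2$. Scale $\bA$ so that $\|\bA'\|_2^2=\|\bM\|_2=1$. By Theorem \ref{main}, it suffices to show that $P_{k,0}(x;\bA',\bB,\mathbf 0)\ne0$ for each fixed $x>\varepsilon$.

Let $\bSig=\diag(b_1,\ldots,b_m)$ and $h(s)=\det[x\bI_m-\bM+s\bSig]$. The $m$ roots of $h$ are the eigenvalues of $\bSig^{-1/2}(\bM-x\bI_m)\bSig^{-1/2}$, so they are real. Schur's formula gives $G_{\bA'}(s,0)=x^{d-m}h(xs)$, and so, as in \cite[Proposition 3.4]{CXX},
\[
P_{k,0}(x;\bA',\bB,\mathbf 0)=x^{d-m+k}\,h^{(k)}(0)/k!.
\]
We shall find $s_0>0$ such that $(s_0,s_0/k)$ is a barrier for $h$. Then $k$ applications of Lemma \ref{barrier} give $\maxroot h^{(k)}<0$, which finishes the proof.

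\emph{Step 1: the weights.} Let $\bb^{(i)}$ be the list $\bb=(b_1,\ldots,b_m)$ with $b_i$ omitted. Put $\sigma_i=e_{k-1}(\bb^{(i)})/e_k(\bb^{(i)})$ and $\sigma=\sigma_m$, so that $1+\sigma b_m=1/\delta$. The ratio $e_{k-1}/e_k$ is nonincreasing in each positive variable, by Newton's inequality $e_{k-2}e_k\le e_{k-1}^2$ in the remaining variables (with $e_{-1}=0$). Up to order, $\bb^{(i)}$ arises from $\bb^{(m)}$ by lowering $b_i$ to $b_m$. Thus $\sigma\le\sigma_i$, and
\begin{equation}\label{eq:newton}
\sum_{i=1}^m\frac{\sigma b_i}{1+\sigma b_i}\le\sum_{i=1}^m\frac{\sigma_ib_i}{1+\sigma_ib_i}=\sum_{i=1}^m\frac{b_i\,e_{k-1}(\bb^{(i)})}{e_k(\bb)}=k.
\end{equation}

\emph{Step 2: the choice of $s_0$.} For $z>1$, put $w=z-1+\alpha$ and $\gamma=\alpha z/w<z$. Then
\[
\delta z+(1-\delta)\gamma=\delta(1-\alpha)+\alpha(1-\delta)+\delta w+\frac{\alpha(1-\alpha)(1-\delta)}{w}.
\]
Over $w>0$, the right side has minimum $\varepsilon$, attained at $w=\sqrt{\alpha(1-\alpha)(1-\delta)/\delta}$. This point is at least $\alpha$, because $\delta\le1-\alpha$. Since $x>\varepsilon$, we can fix $z>1$ with $x\ge\delta z+(1-\delta)\gamma$. Put $s_0=\sigma(x-\gamma)>0$. Then
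\[
z_i:=x+s_0b_i=\gamma+(x-\gamma)(1+\sigma b_i)\ge\gamma+(x-\gamma)/\delta\ge z.
\]
So $\bN:=x\bI_m-\bM+s_0\bSig\succeq z\bI_m-\bM\succ\mathbf 0$, and hence $s_0>\maxroot h$.

\emph{Step 3: the barrier.} By convexity,
\begin{equation}\label{eq:chord}
\frac1{z-\rho}\le\frac{1-\rho}{z}+\frac{\rho}{z-1}\qquad(0\le\rho\le1<z).
\end{equation}
Applying this to the eigenvalues of $\bM$ gives $((z\bI_m-\bM)^{-1})_{ii}\le\frac{1-\alpha}z+\frac\alpha{z-1}=\frac1{z-\gamma}$. Every positive definite $\bX$ satisfies $1/(\bX^{-1})_{ii}=\min\{\bv\tp\bX\bv:v_i=1\}$. As $\bN=(z\bI_m-\bM)+\diag(z_1-z,\ldots,z_m-z)$, it follows that
\[
1/(\bN^{-1})_{ii}\ge(z-\gamma)+(z_i-z)=(x-\gamma)(1+\sigma b_i).
\]
Together with \eqref{eq:newton}, this yields
\[
s_0\frac{h'(s_0)}{h(s_0)}=\sum_{i=1}^ms_0b_i(\bN^{-1})_{ii}\le\sum_{i=1}^m\frac{\sigma b_i}{1+\sigma b_i}\le k.
\]
So $(s_0,s_0/k)$ is a barrier for $h$.
\end{proof}

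\section{Submatrices of Small Norm: Proof of Theorem \ref{sub}}

Write $Dp=(xp')'$ for the Laguerre derivative. By Rolle's theorem, $D$ preserves the property of having only nonnegative real roots when $\deg p\ge2$. The following estimate is due to Marcus, Spielman and Srivastava \cite[Section 4.3]{MSSff}. We obtain it by using Lemma \ref{barrier} twice.

\begin{lemma}\label{laguerre}
Let $p$ have degree at least $2$ and only nonnegative real roots, and let $a,b>0$. If $(b^2,ab)$ is a barrier for $p$, then $c:=b-a>0$ and $(c^2,ac)$ is a barrier for $Dp$.
\end{lemma}

\begin{proof}
By Lemma \ref{barrier}, $(bc,ab)$ is a barrier for $p'$. In particular $bc>\maxroot p'\ge0$, so $c>0$. The logarithmic derivative of $xp'$ at $bc$ is at most $\frac1{bc}+\frac1{ab}=\frac1{ac}$. So $(bc,ac)$ is a barrier for $xp'$. Now apply Lemma \ref{barrier} again, noting that $bc-ac=c^2$.
\end{proof}

The choice of parameters below follows \cite{CXX}.

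\begin{proof}[Proof of Theorem \ref{sub}]
We may assume $\beta>0$. Let $p(x)=\det[x\bI_d-\bA\tp\bA]$ and $j=d-k$. For $\bB=\bC=\bI_d$, the determinant in \eqref{eq:G} equals $p((1+s)(1+t)x)$. So $P_{j,j}$ arises from $p$ by replacing each $x^i$ with $\binom ij^2x^i$. Since $Dx^i=i^2x^{i-1}$, this says that $P_{j,j}=x^jD^jp/(j!)^2$. Taking the complements of the sets in Theorem \ref{main}, we obtain $k$-subsets with
\[
\|\bA_{\widehat S,\widehat R}\|_2^2\le\maxroot D^jp.
\]

Put $w=\sqrt{(1-\kappa)\beta/\kappa}$, which exceeds $\beta$ because $\kappa<1/(1+\beta)$. Let $b=w+1-\beta>1$ and $a=(b-1)(b+\beta)/(dw)$. The roots of $p$ lie in $[0,1]$ and have mean $\beta$, so \eqref{eq:chord} with $z=b^2$ gives
\[
b\,\frac{p'(b^2)}{p(b^2)}\le\frac{d\,(b^2-1+\beta)}{b\,(b^2-1)}\le\frac{dw}{(b-1)(b+\beta)}=\frac1a.
\]
The second inequality holds because $b(b+1)w-(b^2-1+\beta)(b+\beta)=\beta(1-\beta)\ge0$. Thus $(b^2,ab)$ is a barrier for $p$. Applying Lemma \ref{laguerre} $j$ times, we conclude that
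\[
\sqrt{\maxroot D^jp}<b-ja=(1-\beta)\kappa+\kappa w+\frac{(1-\kappa)\beta}{w}=(1-\beta)\kappa+2\sqrt{\kappa(1-\kappa)\beta}.\qedhere
\]
\end{proof}

\end{document}
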